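# A Cube-Root Law for Adam under Hessian Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam trains Transformers much faster than gradient descent, and a leading explanation is that gradients and Hessians differ greatly in scale across parameter blocks. How much Adam can gain from this heterogeneity has remained unknown. In this study, we determine the exponent of the gain for full-batch training on strongly convex losses. Let $H$ denote the sum of the block curvatures divided by the smallest one. Gradient descent with any preset learning-rate and momentum schedules needs $\Omega(H^{1/2})$ iterations. We prove that Adam with Nesterov momentum needs only $\widetilde O(H^{1/3})$, from every initial point and with coupled blocks. Adam with ordinary momentum attains the same exponent, for a larger measure of heterogeneity, on all positive definite quadratics and near the minimizer of losses with Lipschitz Hessian. The update rules need no projection, restart, or clipping. The exponent is sharp: under any non-increasing schedule, reducing the loss by a constant factor in $T$ steps causes a loss spike of relative height $\Omega(H/T^3)$ on some quadratic. For sign descent the corresponding bound is $\Omega(H/T^2)$, so among runs with bounded loss Adam is polynomially faster than its usual proxy. Even when spikes are unrestricted, Adam needs $\Omega(H^{1/4})$ iterations under these schedules.

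## 1 Introduction

Transformers are usually trained with Adam (Kingma & Ba, 2015), because stochastic gradient descent (SGD) makes slow progress on them. The gap survives in full-batch training and when SGD is given momentum (Kunstner et al., 2023). It therefore calls for an explanation that does not depend on noise.

One candidate is heterogeneity across parameter blocks. Zhang et al. (2024a) found that the Hessian spectra of Transformer blocks differ widely. Tomihari & Sato (2026) found that the gradient norms of the blocks differ as well, and that they correlate with the block curvatures. They bounded the iteration complexity of SGD by a gradient-weighted average of the curvatures, and that of SignSGD by a dimension-weighted average.

These results leave the size of Adam's advantage open. The two bounds of Tomihari & Sato are upper bounds in different norms, so they do not establish that one method is faster. They also replace Adam by SignSGD and omit momentum. Momentum alone already reduces the condition number to its square root, so an explanation of Adam's advantage has to go below the square root.

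In this study, we analyze the Adam recursion itself and measure every method by the training loss. We show that Adam reduces heterogeneity to its *cube root*. To our knowledge, this is the first bound for Adam that goes below the square root on coupled problems from an arbitrary initial point. Table 1 compares it with earlier results.

**Table 1: Comparison with prior studies.** $H$ measures heterogeneity (Definition 4.3) and $P$ is the dimension. Logarithms and the condition number after block rescaling are suppressed.

| Paper | Method | Coupled blocks | Initial point | Iterations |
|---|---|---|---|---|
| Zhang et al. (2024a) | Adam with frozen second moment | – | enters the bound | depend on the first gradient |
| Das et al. (2024) | variant without momentum | √ | random | $P^{3/2}H^{1/2}$ |
| Dereich et al. (2025) | Adam | √ | near the minimizer | $H^{1/2}$ |
| Kovalev (2025); Xie et al. (2025) | accelerated AdaGrad variants | √ | in a known ball | $H^{1/2}$ if restarted |
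| Tomihari & Sato (2026) | SignSGD | √ | in the fine-tuning region | stationarity bound only |
| **This study** | Adam, NAdam | √ | arbitrary (for Adam, on quadratics) | $H^{1/3}$, with a lower bound |

We make three contributions.

- We prove linear convergence in $\widetilde O(H^{1/3})$ iterations (Theorem 4.4). The learning rate and momentum parameters are shared by all blocks.
- We deduce a polynomial separation from gradient-based methods. For block-wise Adam it covers every method whose iterates stay in the span of past gradients, including conjugate gradients (Proposition 4.5).
- We show that the exponent $1/3$ is optimal for runs with bounded loss, and that sign descent does not attain it (Theorem 4.6). Without the boundedness requirement we prove the lower bound $H^{1/4}$ (Theorem 4.7).

## 2 Related work

**Adam as a preconditioner.** The closest result is that of Das et al. (2024). They study a momentum-free variant of Adam with a coordinate-dependent stabilizer and random initialization. On diagonally dominant quadratics, their bound is $P^{3/2}$ times the square root of the condition number. When the Hessian is exactly diagonal or block-diagonal and the initialization is favorable, they and Zhang et al. (2024a) obtain bounds free of heterogeneity. Theorem 4.7 shows that this cannot extend to our class. Our smoothness condition is the anisotropic or block-wise smoothness of Liu et al. (2024) and Xie et al. (2024).

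**Momentum in adaptive methods.** Dereich et al. (2025) show that Adam locally attains the heavy-ball rate, and Beretti et al. (2026) give a corresponding lower bound. Those results concern a constant learning rate and $t\to\infty$, where the stabilizer $\epsilon$ dominates the denominator. Our result concerns the phase before this happens, which can reach any accuracy when $\epsilon$ is small. Kovalev (2025), Xie et al. (2025), and Yu et al. (2026) obtain $\widetilde O(1/T^2)$ convex rates for redesigned adaptive methods. Such rates correspond to a square-root dependence under strong convexity.

**Separations from gradient descent.** Kunstner & Bach (2025) separate sign descent from gradient descent on a bigram model. Tao et al. (2026) separate SignSGD from SGD under heterogeneous noise. Vaswani et al. (2026) and Bai et al. (2026) separate Adam from momentum methods on losses whose curvature vanishes along the trajectory. Our separation holds on strongly convex quadratics without noise.

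## 3 Preliminaries

### 3.1 Notation and setup

The parameter $\theta\in\mathbb R^P$ is divided into $B$ blocks $[\theta]_b$. The loss $L$ has minimum $L_*$, and $g_t=\nabla L(\theta_t)$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|x\|_A^2=x^\top Ax$. For a sequence of vectors $x_t$, we abbreviate $[x_t]_b$ to $x_{t,b}$.

### 3.2 Optimization algorithms

**Adam and NAdam.** Let $\beta_1,\beta_2\in[0,1)$, $\epsilon\ge0$, and $\eta_t>0$. Starting from $m_{-1}=0$ and $v_{-1,b}=0$, set
$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_{t,b}=\beta_2v_{t-1,b}+(1-\beta_2)\|g_{t,b}\|^2,
$$
$$
\theta_{t+1,b}=\theta_{t,b}-\eta_t\frac{d_{t,b}}{\sqrt{v_{t,b}}+\epsilon},
$$
with $0/0=0$. Adam uses $d_t=m_t$. NAdam (Dozat, 2016) uses $d_t=\beta_1m_t+(1-\beta_1)g_t$.

Blocks of size one give the usual coordinate-wise methods. Larger blocks share a second moment, as in Adam-mini (Zhang et al., 2024b). We omit bias correction. For Adam it can be absorbed into $\eta_t$, as in the efficient implementation of Kingma & Ba (2015).

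**Gradient-based and sign-based sequences.** A sequence is *gradient-based* if $\theta_{t+1}=\theta_t-\sum_{j\le t}c_{t,j}g_j$ for scalars $c_{t,j}$. This includes momentum methods, global gradient clipping, and conjugate gradients. The sequence is *preset* if the scalars are fixed before the instance is chosen. A *sign-based* sequence satisfies $\theta_{t+1}=\theta_t-\eta_t\operatorname{sign}(m_t)$, where $\beta_1=0$ is allowed.

## 4 Main results

We first state the assumptions and the measures of heterogeneity. We then give the upper bound, compare it with gradient-based methods, and show that it is sharp. All proofs are in Appendix A.

### 4.1 Setting and assumptions

**Assumption 4.1 (Block curvature).** The loss is twice continuously differentiable. There are $\kappa\ge1$ and $\Lambda=\operatorname{blockdiag}(\lambda_1I,\dots,\lambda_BI)$, with $\lambda_b\ge\lambda>0$ for all $b$, such that
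$$
\kappa^{-1}\Lambda\preceq\nabla^2L(\theta)\preceq\Lambda\qquad\text{for all }\theta .
$$

Thus $\kappa$ is the condition number that remains after the blocks are rescaled. Every twice continuously differentiable, smooth, strongly convex loss satisfies the assumption for some $\kappa$. Even for $\kappa=3$, the Hessian block coupling $b$ and $b'$ may have norm of order $\sqrt{\lambda_b\lambda_{b'}}$, far above the smaller of the two curvatures.

The next assumption is needed only for Adam with ordinary momentum.

**Assumption 4.2 (Lipschitz Hessian).** $\|\nabla^2L(\theta)-\nabla^2L(\theta')\|\le\rho_H\|\theta-\theta'\|$ for all $\theta,\theta'$.

### 4.2 Heterogeneity and complexity measure

**Definition 4.3 (Heterogeneity).** With $\lambda_{\max}=\max_b\lambda_b$, let
$$
H_\infty=\frac{\lambda_{\max}}{\lambda},\qquad H_1=\sum_b\frac{\lambda_b}{\lambda},\qquad H_{1/3}=\Big(\sum_b(\lambda_b/\lambda)^{1/3}\Big)^3 .
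$$

We have $H_\infty\le H_1\le H_{1/3}\le B^2H_1$. The three measures agree up to constants when $B$ is bounded or the curvatures decay geometrically. For blocks of size one, $\lambda H_1$ plays the role of $P\Lambda_P$ in Tomihari & Sato (2026).

The *iteration complexity* of a method is the number of steps after which it guarantees $L(\theta_t)-L_*\le\delta$. We use this criterion for all methods.

### 4.3 Gradient–Hessian correlation

Assumption 4.1 implies the standard inequality
$$
\sum_b\frac{\|[\nabla L(\theta)]_b\|^2}{\lambda_b}\le2\,(L(\theta)-L_*).
$$
This is one half of the correlation observed by Tomihari & Sato (2026). While the loss is controlled, flat blocks have small gradients, so Adam gives them large step sizes.

The other half can fail. A sharp block may have a tiny gradient and therefore an unstable step size. Analyses based on random initialization exclude this event. We instead show that all such instabilities together cannot raise the loss by more than a constant factor.

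### 4.4 Complexity bound

**Theorem 4.4 (Cube-root law).** There is an absolute constant $C$ such that the following holds under Assumption 4.1. Let $H\ge H_1$ for NAdam and $H\ge H_{1/3}$ for Adam. Take any $\theta_0$, any $\Delta\ge L(\theta_0)-L_*$, and any $\epsilon\in(0,\sqrt{\lambda\Delta}\,]$. Put $\ell=\log(e+\lambda_{\max}\Delta/\epsilon^2)$, and choose
$$
\tau\ge C\kappa\,(H\ell^4)^{1/3},\qquad \beta_1=1-\frac1\tau,\qquad \beta_2=1-\frac1{1000\,\tau},
$$
$$
\eta_0=\frac{3\kappa}{\tau}\sqrt{\frac\Delta\lambda},\qquad \sqrt{\beta_2}\,\eta_t\le\eta_{t+1}\le\eta_t .
$$
For Adam, suppose also that Assumption 4.2 holds with $\rho_H\sqrt\Delta\le\lambda^{3/2}/(\tau\ell)$. Then, for every $t$ with $\beta_2^t\ge\epsilon^2/(\lambda\Delta)$,
$$
L(\theta_t)-L_*\le32\,\Delta\Big(\frac{\eta_t}{\eta_0}\Big)^2,\qquad \sum_b\frac{v_{t,b}}{\lambda_b}\le2\,\Delta\Big(\frac{\eta_t}{\eta_0}\Big)^2 .
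$$
In particular, for $\delta\le\Delta$, the choices $\epsilon^2=\lambda\delta/64$, $\eta_t=\eta_0\beta_2^{t/2}$, and the smallest allowed $\tau$ give iteration complexity
$$
O\big(\kappa\,H^{1/3}\,\ell^{7/3}\big),\qquad \ell=\log(e+64H_\infty\Delta/\delta).
$$

For NAdam the result is global. For Adam the extra condition holds for every quadratic, and otherwise it requires a small initial loss, as in fine-tuning.

The bound has no explicit dependence on the dimension. For example, take $\kappa=O(1)$ and coordinate curvatures $\lambda_i=1/i$. Then $H_1\le P(1+\log P)$, and coordinate-wise NAdam needs $\widetilde O(P^{1/3})$ iterations. The guarantee for Nesterov's method is $\widetilde O(P^{1/2})$.

### 4.5 Separation from gradient-based methods

The classical lower bound (Greenbaum, 1979; Nemirovski & Yudin, 1983) can be realized with well-conditioned blocks.

**Proposition 4.5.** Let $H\ge2$ be a power of two, let $T\ge1$, and put $q=(\sqrt H-1)/(\sqrt H+1)$.

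1. There is a quadratic with at most $\log_2H$ blocks, $\kappa=2$, $H_{1/3}\le115H$, and initial gap $\Delta$, on which every gradient-based sequence has $L(\theta_t)-L_*\ge q^{2T}\Delta$ for all $t\le T$.
2. For every preset sequence, the same bound holds at $t=T$ on some one-dimensional quadratic with curvature in $[1,H]$.

Gradient-based methods therefore need $\Omega(\sqrt H\log(\Delta/\delta))$ iterations on classes where Theorem 4.4 gives $\widetilde O(H^{1/3})$. Part 1 separates block-wise Adam from all gradient-based methods. Part 2 separates coordinate-wise Adam from the preset ones. We do not claim that coordinate-wise Adam beats conjugate gradients.

### 4.6 Optimality of the exponent

Let $\mathcal F(H,\kappa,\Delta)$ be the set of pairs $(L,\theta_0)$, in any dimension and with blocks of size one, that satisfy Assumption 4.1 with $\lambda=1$, $H_1\le H$, and $L(\theta_0)-L_*\le\Delta$. The hyperparameters may depend on the class and on the horizon $T\ge1$, but not on the instance.

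We impose the usual condition $\beta_1^2\le\beta_2$ and define
$$
\Gamma=\sum_{j=0}^{T-1}(\beta_1^2/\beta_2)^j\le T,
$$
with $\Gamma=1$ when $\beta_1=0$.

**Theorem 4.6 (Speed and loss spikes).** Consider Adam or NAdam. Suppose that either (i) $\eta_t$ is non-increasing, or (ii) $\epsilon\le(1-\beta_1)\eta_t$ for all $t<T$, with an otherwise arbitrary schedule. If every quadratic instance in $\mathcal F(H,3,\Delta)$ satisfies
$$
\min_{t\le T}L(\theta_t)-L_*\le\Delta/4\qquad\text{and}\qquad\max_{t\le T}L(\theta_t)-L_*\le S\Delta,
$$
then $S\,T^2\,\Gamma\ge H/3072$. In particular, $T=\Omega((H/S)^{1/3})$.

For sign-based sequences with any schedule, the same statement holds with $\Gamma=1$.

Theorem 4.4 has $S=32$, so its exponent cannot be lowered. The instances in the proof satisfy $H_{1/3}\le8H+48T^3$, so the exponent is also sharp for the measure $H_{1/3}$.

**Both momentum and the second moment are needed.** For bounded $S$, sign-based sequences need $\Omega(\sqrt H)$ steps. So do RMSProp and Adam with $\beta_1^2/\beta_2$ bounded away from one. Momentum without normalization also needs $\Omega(\sqrt H)$ steps, by Proposition 4.5. The cube root comes from combining a long momentum memory with a long second-moment memory, which the SignSGD proxy does not capture.

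Allowing large spikes does not remove the polynomial dependence on heterogeneity.

**Theorem 4.7 (Unrestricted spikes).** There is an absolute constant $c_0>0$ with the following property. Consider Adam or NAdam with any $\epsilon\ge0$ and any non-increasing schedule. If $T^3\Gamma\le c_0H$, then some instance in $\mathcal F(H,9,\Delta)$ has $L(\theta_t)-L_*\ge c_0\Delta$ for all $t\le T$. In particular, $\Omega(H^{1/4})$ iterations are necessary.

## 5 Conclusion

We showed that Adam reduces Hessian heterogeneity to its cube root, while gradient-based methods reach only its square root. Among runs with bounded loss the exponent is exact, and sign descent does not attain it.

The analysis is limited to deterministic, strongly convex problems, and we have not optimized the constants or the dependence on $\kappa$. Two questions remain open. One is whether $H_{1/3}$ can be replaced by $H_1$ for ordinary momentum. The other is the exact exponent when spikes are unrestricted, which we place between $1/4$ and $1/3$ for NAdam.

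## Appendix A Proof

### A.1 Proof intuition

This subsection is informal and is not used in the proofs. Let $\lambda=\kappa=1$, and let $s$ be the length of the first step that a block takes. Such steps raise the loss by about $Hs^2$, so we need $s^2\lesssim\Delta/H$.

Suppose both moments have memory $\tau$. A gradient with a persistent direction makes the numerator grow like $\tau$ and the denominator like $\sqrt\tau$. A flat block then moves at speed $s\sqrt\tau$ and covers the distance $s\tau^{3/2}$ in $\tau$ steps. Setting this equal to $\sqrt\Delta$ gives $\tau^3\approx H$.

To prove that Adam achieves this speed, we view it as a damped particle whose mass is Adam's denominator. Bounded loss implies small masses (Lemma A.2). Small masses turn a bound on the kinetic energy into a bound on the accumulated loss (Lemma A.3). Instabilities add little energy (Lemma A.4), which closes the induction.

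The sum of potential and kinetic energy is a standard tool for momentum methods (e.g., Jin et al., 2018), and so is its modified form for symplectic schemes (Hairer et al., 2006). The logarithmic sum in Lemma A.2 is standard for AdaGrad (e.g., Ward et al., 2020). The main new step is Lemma A.4, which allows the masses to lie far below the stability threshold and to jump.

### A.2 Technical lemmas

Translate the minimizer to $0$, and write $f=L-L_*$ and $f_t=f(\theta_t)$.

**Lemma A.1.** Let $D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Then
$$
\tfrac1{\kappa}\|x-y\|_\Lambda^2\le 2D(x,y)\le\|x-y\|_\Lambda^2,\qquad \|\nabla f(x)-\nabla f(y)\|^2_{\Lambda^{-1}}\le2D(x,y).
$$
Consequently,
$$
\|\nabla f(x)\|_{\Lambda^{-1}}^2\le2f(x),\quad \|x\|_\Lambda^2\le2\kappa f(x),\quad f(x)\le\langle\nabla f(x),x\rangle,\quad f(x-z)\le2f(x)+\|z\|_\Lambda^2 .
$$

*Proof.* In the variable $\Lambda^{1/2}x$, the function is $1$-smooth and $\kappa^{-1}$-strongly convex, so the first display is standard (Nesterov, 2004, Section 2.1). The first three consequences follow by setting one argument to $0$. The last follows from $f(x-z)\le f(x)+\sqrt{2f(x)}\|z\|_\Lambda+\frac12\|z\|_\Lambda^2$. ∎

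**Notation.** In the rest of A.2 and in A.3, we assume the hypotheses of Theorem 4.4 with $C\ge2$. Put $\beta=\beta_1$, $c=10^{-3}$, and $\chi=\lambda_{\max}\Delta/\epsilon^2$. Note that $0<\beta\le\beta_2$ and $\beta_2\ge3/4$. Define
$$
w_t=\beta_2^{-t},\qquad \Delta_t=\Delta\,w_t(\eta_t/\eta_0)^2,\qquad F_n=\sum_{t=0}^nw_tf_t .
$$
The sequence $\Delta_t$ is non-decreasing, and $\Delta\le\Delta_t\le w_t\Delta$. Let $T$ be the largest $t$ with $\beta_2^t\ge\epsilon^2/(\lambda\Delta)$. Then $w_T\le\chi$ and $T\le\tau\ell/c$.

Define the masses and their ratios by
$$
M_{t,b}=\frac{\tau(\sqrt{v_{t,b}}+\epsilon)}{\eta_t},\qquad r_{t,b}=\frac{M_{t-1,b}}{M_{t,b}},\qquad M_{-1,b}=M_{0,b}.
$$
Since $v_{t,b}\ge\beta_2v_{t-1,b}$ and $\eta_t\le\eta_{t-1}$, we have $r_{t,b}\le\beta_2^{-1/2}$, and hence $\beta r_{t,b}\le1$. Let $M_t$ and $R_t$ be the matrices that multiply block $b$ by $M_{t,b}$ and $r_{t,b}$. Set
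$$
p_t=\tau m_t=\beta p_{t-1}+g_t,\qquad u_t=M_t^{-1}p_t,\qquad a_t=M_t^{-1}g_t,\qquad K_t=\tfrac12\|u_t\|_{M_t}^2 .
$$
These four quantities are zero at index $-1$. The recursion becomes
$$
u_t=\beta R_tu_{t-1}+a_t,\qquad \theta_t-\theta_{t+1}=\begin{cases}u_t&\text{(Adam)},\\ \beta u_t+a_t&\text{(NAdam)}.\end{cases}\tag{1}
$$
We will prove the following statement for all $n\le T$ by induction:
$$
w_tf_t\le32\Delta_t\quad\text{and}\quad F_t\le\tau\Delta_t/c\qquad\text{for all }t\le n.\tag{$\mathrm P_n$}
$$
Finally, define
$$
Q_n=\frac{27\kappa^2\ell\,\Delta_n}{c\lambda\tau^3},\qquad \xi=\frac{\kappa\lambda HQ_n}{\Delta_n}=\frac{27\kappa^3H\ell}{c\tau^3}\le\frac{27}{cC^3\ell^3}.
$$
By choosing $C$ large, we can make $\ell\xi^{1/3}$ smaller than any given absolute constant. In particular, we assume $\xi\le1$.

**Lemma A.2 (Masses).** Suppose $n\le T$ and $(\mathrm P_n)$ holds. Then, for all $t\le n$ and all $b$,
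$$
\sum_{b'}\frac{v_{t,b'}}{\lambda_{b'}}\le\frac{2\Delta_t}{w_t},\qquad M_{t,b}\le\frac{3\tau\sqrt{\lambda_b\Delta}}{\eta_0}\le\frac{\tau^2\lambda_b}{\kappa},\qquad \sum_{j=0}^nw_j\|a_{j,b}\|^2\le Q_n .
$$

*Proof.* By Lemma A.1,
$$
w_t\sum_bv_{t,b}/\lambda_b=(1-\beta_2)\sum_{j\le t}w_j\|g_j\|^2_{\Lambda^{-1}}\le2cF_t/\tau\le2\Delta_t .
$$
Hence $\sqrt{v_{t,b}}\le\sqrt{2\lambda_b\Delta}\,\eta_t/\eta_0$. Also $\epsilon\le\sqrt{\lambda\Delta}\,\beta_2^{t/2}\le\sqrt{\lambda_b\Delta}\,\eta_t/\eta_0$. Therefore $M_{t,b}\le3\tau\sqrt{\lambda_b\Delta}/\eta_0=\tau^2\sqrt{\lambda\lambda_b}/\kappa$, which proves the second claim.

For the third claim, put $y_t=w_tv_{t,b}$, so that $y_t-y_{t-1}=(c/\tau)w_t\|g_{t,b}\|^2$. Since $w_t\eta_t^2=9\kappa^2\Delta_t/(\lambda\tau^2)$,
$$
w_t\|a_{t,b}\|^2\le\frac{w_t\eta_t^2}{\tau^2}\cdot\frac{\|g_{t,b}\|^2}{v_{t,b}+\epsilon^2}\le\frac{9\kappa^2\Delta_n}{c\lambda\tau^3}\cdot\frac{y_t-y_{t-1}}{y_t+\epsilon^2}.
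$$
The last fractions sum to at most $\log(1+y_n/\epsilon^2)$. Since $y_n\le2\lambda_b\Delta w_n$, this is at most $\log(1+2\chi^2)\le3\ell$. ∎

**Lemma A.3 (Accumulated loss).** Suppose $n\le T$ and $(\mathrm P_n)$ holds. Then
$$
F_n\le2\tau w_n(K_n+f_n)+18\sum_{t<n}w_tK_t .
$$

*Proof.* Put $V_t=\langle p_t,\theta_t\rangle$ and $W_t=\langle p_t,\theta_t-\theta_{t+1}\rangle$, with $V_{-1}=W_{-1}=0$. Lemmas A.1 and A.2 give $\|\theta_t\|_{M_t}^2\le2\tau^2f_t$. Thus $|V_t|\le2\tau\sqrt{K_tf_t}$.

For Adam, $W_t=2K_t$. For NAdam, we have $\theta_t-\theta_{t+1}=(1+\beta)u_t-\beta R_tu_{t-1}$ and $\|\beta R_tu_{t-1}\|_{M_t}^2\le2K_{t-1}$. In both cases $W_t\le5K_t+K_{t-1}$.

Convexity gives $f_t\le\langle g_t,\theta_t\rangle=V_t-\beta V_{t-1}+\beta W_{t-1}$. Multiply by $w_t$ and sum. Using $0\le w_t-\beta w_{t+1}\le w_t/\tau$ and $w_{t+1}\le2w_t$, we obtain
$$
F_n\le\tau w_n(K_n+f_n)+\sum_{t<n}w_t\big(2\sqrt{K_tf_t}+7K_t\big).
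$$
Now use $2\sqrt{K_tf_t}\le f_t/2+2K_t$ and rearrange. ∎

**Lemma A.4 (Energy).** Suppose $n\le T$, $(\mathrm P_n)$ holds, and $C$ is a sufficiently large absolute constant. Then there are real numbers $\Phi_t$, $\iota_t$, and $\widetilde K_t\ge K_t$, with $\Phi_{-1}=f_0$ and $\widetilde K_{-1}=0$, such that:

- (a) $\Phi_t+\widetilde K_t\le\Phi_{t-1}+\beta\widetilde K_{t-1}+\iota_t$ for $0\le t\le n$, and $\sum_{t\le n}w_t\iota_t\le\Delta_n$;
- (b) $\sum_{0\le t<n}w_t\Phi_t\le F_n+\tau\Delta_n$;
- (c) $w_n(f_{n+1}+K_n)\le2w_n(\Phi_n+\widetilde K_n)+\Delta_n$.

*Proof for NAdam.* Put $x_0=\theta_0$, $x_{t+1}=\theta_t-a_t$, and $z_t=\beta u_{t-1}$. By (1), $\theta_t=x_t-z_t$ and $u_t=R_tz_t+a_t$. Define
$$
\Phi_t=f(x_{t+1}),\qquad \widetilde K_t=K_t+16\|u_t\|_\Lambda^2,\qquad D_t=D(x_t,\theta_t).
$$

**Step 1: the energy balance.** We have $f_t=f(x_t)-\langle g_t,z_t\rangle-D_t$ and $f(x_{t+1})\le f_t-\langle g_t,a_t\rangle+\frac12\|a_t\|_\Lambda^2$. Hence
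$$
\Phi_t+K_t\le\Phi_{t-1}-D_t+\tfrac12\|a_t\|_\Lambda^2+\big(K_t-\langle g_t,z_t+a_t\rangle\big).
$$
Dropping the indices $t,b$, the contribution of one block to the bracket is
$$
\tfrac12Mr^2\|z\|^2-M(1-r)\langle a,z\rangle-\tfrac12M\|a\|^2 .\tag{2}
$$
Maximizing over $a$ bounds (2) by $\frac12M(r^2+(1-r)^2)\|z\|^2$. The factor $r^2+(1-r)^2$ is at most $r$ on $[\frac12,1]$, and at most $r^3\le r/\beta_2$ on $[1,\beta_2^{-1/2}]$. For $r<\frac12$ we instead bound (2) by $\frac12Mr\|z\|^2+\|g\|\|z\|$.

Let $\mathcal J_t=\{b:r_{t,b}<\frac12\}$, which is empty for $t=0$. Since $M_{t,b}r_{t,b}=M_{t-1,b}$ and $\beta^2/\beta_2\le\beta$,
$$
\Phi_t+K_t\le\Phi_{t-1}+\beta K_{t-1}-D_t+\tfrac12\|a_t\|_\Lambda^2+\sum_{b\in\mathcal J_t}\|g_{t,b}\|\|z_{t,b}\| .\tag{3}
$$

**Step 2: a jump of the mass is a jump of the gradient.** Let $b\in\mathcal J_t$. Since $\eta_t\ge\sqrt{\beta_2}\eta_{t-1}$, we have $\sqrt{v_{t,b}}+\epsilon>2\sqrt{\beta_2}(\sqrt{v_{t-1,b}}+\epsilon)$, and so $v_{t,b}>4\beta_2v_{t-1,b}$. Thus
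$$
(1-\beta_2)\|g_{t,b}\|^2>3\beta_2v_{t-1,b}\ge\tfrac94(1-\beta_2)\|g_{t-1,b}\|^2 ,
$$
which gives $\|g_{t,b}\|\le3\|g_{t,b}-g_{t-1,b}\|$.

Comparing both gradients with $\nabla f(x_t)$, Lemma A.1 gives $\|g_t-g_{t-1}\|_{\Lambda^{-1}}\le\sqrt{2D_t}+\|a_{t-1}\|_\Lambda$. Put $Y_t=\sum_{b\in\mathcal J_t}\lambda_b\|z_{t,b}\|^2$. By the Cauchy–Schwarz and Young inequalities,
$$
\sum_{b\in\mathcal J_t}\|g_{t,b}\|\|z_{t,b}\|\le3\sqrt{Y_t}\big(\sqrt{2D_t}+\|a_{t-1}\|_\Lambda\big)\le\tfrac12D_t+12Y_t+\|a_{t-1}\|_\Lambda^2 .\tag{4}
$$

**Step 3: a jump of the mass slows the block.** We have
$$
\|R_tz_t\|_\Lambda^2\le\|z_t\|_\Lambda^2/\beta_2-\tfrac34Y_t\le\beta\|u_{t-1}\|_\Lambda^2-\tfrac34Y_t ,
$$
and also $\|R_tz_t\|_\Lambda^2\le2\|z_t\|^2_\Lambda\le4\kappa D_t$. Young's inequality gives
$$
\|u_t\|_\Lambda^2\le\big(1+\tfrac1{128\kappa}\big)\|R_tz_t\|_\Lambda^2+129\kappa\|a_t\|_\Lambda^2 .
$$
Therefore
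$$
16\|u_t\|_\Lambda^2\le16\beta\|u_{t-1}\|_\Lambda^2-12Y_t+\tfrac12D_t+2064\kappa\|a_t\|_\Lambda^2 .\tag{5}
$$

**Step 4: conclusion.** When we combine (3), (4), and (5), the terms in $D_t$ and $Y_t$ cancel. This proves the inequality in (a) with $\iota_t=2065\kappa\|a_t\|_\Lambda^2+\|a_{t-1}\|_\Lambda^2$. By Lemma A.2,
$$
\kappa\sum_{t\le n}w_t\|a_t\|_\Lambda^2\le\kappa\lambda HQ_n=\xi\Delta_n .
$$
Hence $\sum_{t\le n}w_t\iota_t\le2067\xi\Delta_n\le\Delta_n$. Part (b) follows from $\Phi_t\le f_t+\frac12\|a_t\|_\Lambda^2$. Part (c) follows from $f_{n+1}=f(x_{n+1}-\beta u_n)\le2\Phi_n+\|u_n\|_\Lambda^2$. ∎

*Proof for Adam.* By $(\mathrm P_n)$ and Lemma A.1, for $t\le n$,
$$
\sqrt{w_t}\|g_{t,b}\|\le G_b:=8\sqrt{\lambda_b\Delta_n},\qquad \sqrt{w_t}\|\theta_{t,b}\|\le X_b:=8\sqrt{\kappa\Delta_n/\lambda_b}.
$$

**Step 1: a fast block has traveled far.** We claim that, for $t\le n$,
$$
\sqrt{w_t}\|u_{t,b}\|\le U_b:=5(Q_nX_b)^{1/3}.\tag{6}
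$$
Let $U=\sqrt{w_t}\|u_{t,b}\|$ and $k=\lfloor U^2/(8Q_n)\rfloor$. Since $\lambda_bQ_n\le\xi\Delta_n$, we have $\sqrt{Q_n}\le X_b$. If $k=0$, then $U^3\le(8Q_n)^{3/2}\le23Q_nX_b$, and (6) holds.

Suppose $k\ge1$. By (1),
$$
U\le\sum_{j\le t}(\beta/\beta_2)^{t-j}\sqrt{w_j}\|a_{j,b}\| .
$$
The Cauchy–Schwarz inequality and Lemma A.2 give $U^2\le\min(t+1,2\tau)Q_n$. Hence $k\le\min(t,\tau/4)$ and $w_{t-k}\ge w_t/2$. A second application of Cauchy–Schwarz gives
$$
\sum_{j=t-k+1}^{t}\|a_{j,b}\|\le\sqrt{2kQ_n/w_t}\le\tfrac12\|u_{t,b}\| .
$$
Let $\hat u=u_{t,b}/\|u_{t,b}\|$. Since $0<\beta r_{j,b}\le1$, equation (1) gives $\langle u_{j-1,b},\hat u\rangle\ge\langle u_{j,b},\hat u\rangle-\|a_{j,b}\|$ whenever the right side is positive. Backward induction yields $\langle u_{j,b},\hat u\rangle\ge\frac12\|u_{t,b}\|$ for $t-k\le j\le t$. Summing over $t-k\le j<t$,
$$
kU/2\le\sqrt{w_t}\,\|\theta_{t-k,b}-\theta_{t,b}\|\le3X_b .
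$$
Since $k\ge U^2/(16Q_n)$, we obtain $U^3\le96Q_nX_b$, which proves (6).

Because $\sum_b\lambda_b^{1/3}\le(\lambda H)^{1/3}$ and $\sum_b\lambda_b^{2/3}\le(\lambda H)^{2/3}$, it follows that
$$
\sum_bG_bU_b\le80\,\xi^{1/3}\Delta_n,\qquad \sum_b\lambda_bU_b^2\le100\,\xi^{2/3}\Delta_n .\tag{7}
$$

**Step 2: the modified energy.** Put $\Phi_t=f_t-\frac12\langle g_t,u_t\rangle$ and $\widetilde K_t=K_t$. Then $\Phi_0+K_0=f_0$, so we may take $\iota_0=0$. The trapezoidal rule and Assumption 4.2 give
$$
f_{t+1}-f_t=-\tfrac12\langle g_t+g_{t+1},u_t\rangle+E_t,\qquad |E_t|\le\rho_H\|u_t\|^3/12 .
$$
Thus $\Phi_t-\Phi_{t-1}=-\frac12\langle g_t,u_t+u_{t-1}\rangle+E_{t-1}$ for $t\ge1$. Substituting $g_t=M_tu_t-\beta M_{t-1}u_{t-1}$, we get
$$
\Phi_t+K_t=\Phi_{t-1}+\beta K_{t-1}-\tfrac12\sum_b(1-\beta r_{t,b})M_{t,b}\langle u_{t,b},u_{t-1,b}\rangle+E_{t-1}.
$$
By (1), $-\langle u_{t,b},u_{t-1,b}\rangle\le\|a_{t,b}\|\|u_{t-1,b}\|$. The inequality in (a) therefore holds with
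$$
\iota_t=\tfrac12\sum_b(1-\beta r_{t,b})\|g_{t,b}\|\|u_{t-1,b}\|+|E_{t-1}| .
$$

**Step 3: the total added energy.** Lemma A.2 and $M_{0,b}\ge\tau\epsilon/\eta_0$ give $M_{n,b}/M_{0,b}\le3\sqrt\chi$. Since $1-\beta r\le1/\tau+\beta\log(1/r)$,
$$
\sum_{t=1}^n(1-\beta r_{t,b})\le n/\tau+\log(3\sqrt\chi)\le1002\,\ell .
$$
Also $\frac12w_t\|g_{t,b}\|\|u_{t-1,b}\|\le G_bU_b$. By (7), the first part of $\iota_t$ contributes $O(\ell\xi^{1/3})\Delta_n$ to $\sum_tw_t\iota_t$.

For the second part, apply (6) and (7) with $n$ replaced by $t$. This gives $w_t\|u_t\|_\Lambda^2\le100\xi^{2/3}\Delta_t$, and hence $\|u_t\|_\Lambda\le10\xi^{1/3}\sqrt\Delta$. Therefore
$$
w_{t+1}|E_t|\le167\,\xi\,\rho_H\lambda^{-3/2}\sqrt\Delta\,\Delta_n\le\frac{167\,\xi\Delta_n}{\tau\ell}.
$$
There are at most $\tau\ell/c$ such terms. Thus $\sum_{t\le n}w_t\iota_t=O(\ell\xi^{1/3})\Delta_n\le\Delta_n$, which proves (a).

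By (7), $w_t\Phi_t\le w_tf_t+40\xi^{1/3}\Delta_n$. Together with $n\le\tau\ell/c$, this proves (b). Finally,
$$
f_{n+1}\le2f_n+\|u_n\|_\Lambda^2=2\Phi_n+\langle g_n,u_n\rangle+\|u_n\|_\Lambda^2 ,
$$
and (7) gives (c). ∎

### A.3 Proof of Theorem 4.4

The statement $(\mathrm P_0)$ holds because $f_0\le\Delta$. Suppose $(\mathrm P_n)$ holds with $n<T$. Multiply Lemma A.4(a) by $w_t$ and sum over $0\le t\le n$. Since $w_t-\beta w_{t+1}\ge w_t/(2\tau)$ and $w_{t+1}-w_t=cw_t/(\tau\beta_2)$, Lemma A.4(b) gives
$$
w_n(\Phi_n+\widetilde K_n)+\frac1{2\tau}\sum_{t<n}w_tK_t\le f_0+\frac{2c}{\tau}(F_n+\tau\Delta_n)+\Delta_n\le5\Delta_n .
$$
By Lemma A.4(c),
$$
w_n(f_{n+1}+K_n)+\frac1\tau\sum_{t<n}w_tK_t\le11\Delta_n .
$$
Hence $w_{n+1}f_{n+1}\le22\Delta_n$. Lemma A.3 gives
$$
F_n\le2\tau(11+32)\Delta_n+198\tau\Delta_n=284\tau\Delta_n ,
$$
so $F_{n+1}\le306\tau\Delta_n\le\tau\Delta_{n+1}/c$. This proves $(\mathrm P_{n+1})$.

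The two inequalities of the theorem now follow from $(\mathrm P_T)$ and Lemma A.2. For the last claim, maximality of $T$ gives $\beta_2^T\le2\epsilon^2/(\lambda\Delta)=\delta/(32\Delta)$. Thus $f_T\le\delta$, and $T\le\tau\ell/c$. ∎

### A.4 Proof of Proposition 4.5

Let $\pi$ be the degree-$T$ Chebyshev polynomial rescaled to $[1,H]$. Let $\nu_0<\dots<\nu_T$ be the points of this interval where it takes the alternating values $\pm1$, and let $l_j$ be the value at $0$ of the $j$-th Lagrange basis polynomial. The signs of the $l_j$ alternate, so
$$
Z:=\sum_j|l_j|=|\pi(0)|=\tfrac12(q^T+q^{-T})\le q^{-T}.
$$
Take $L(\theta)=\frac12\sum_j\nu_j\theta_j^2$, and start coordinate $j$ with loss $\Delta|l_j|/Z$. Assign $\nu_j\in[2^{b-1},2^b]$ to block $b\in\{1,\dots,\log_2H\}$, with $\lambda_b=2^b$ and $\lambda=1$. Then $\kappa=2$ and $H_{1/3}\le H/(1-2^{-1/3})^3\le115H$.

For $t\le T$, a gradient-based iterate has the form $p(\nabla^2L)\theta_0$, where $\deg p\le T$ and $p(0)=1$. By interpolation and the Cauchy–Schwarz inequality,
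$$
1=\Big(\sum_jl_jp(\nu_j)\Big)^2\le Z^2\sum_j\frac{|l_j|}{Z}p(\nu_j)^2=Z^2\,\frac{L(\theta_t)}{\Delta}.
$$
This proves part 1. For a preset sequence, $p$ does not depend on the instance. The same inequality gives $p(\nu_j)^2\ge Z^{-2}$ for some $j$, which proves part 2. ∎

### A.5 Proof of Theorem 4.6

**Two bounds on the step.** Put
$$
s_t=\frac{(1-\beta_1)\eta_t}{\sqrt{1-\beta_2}},\qquad \epsilon'=\frac{\epsilon}{\sqrt{1-\beta_2}},\qquad \varphi(x)=\frac{x}{x+\epsilon'} .
$$
The function $\varphi$ is non-decreasing. Fix a coordinate with gradients $g_j$, and let $N_t^2=\sum_{j\le t}\beta_2^{t-j}g_j^2$. For $t<T$, Cauchy–Schwarz gives $|\sum_{j\le t}\beta_1^{t-j}g_j|\le\sqrt\Gamma N_t$. Both Adam and NAdam therefore have the following properties.

- **(S1)** Step $t$ moves the coordinate by at most $2\sqrt\Gamma\,s_t\varphi(N_t)$.
- **(S2)** The coordinate does not move before its first nonzero gradient. If that gradient is $g_t$, then step $t$ moves it by at least $s_t\varphi(|g_t|)$.

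Sign-based sequences satisfy (S1) and (S2) with $s_t=\eta_t$, $\epsilon'=0$, and $\Gamma=1$. They are covered by case (ii) below.

Suppose, for a contradiction, that $H>3072\,ST^2\Gamma$.

**A flat coordinate forces a large learning rate.** Take $L=\theta^2/2$ and $\theta_0=\sqrt{2\Delta}$. This instance shows that $S\ge1$. Its gradients are at most $\sqrt{2S\Delta}$ in magnitude, so $N_t\le\bar N:=\sqrt{2ST\Delta}$ for $t<T$. The iterate travels at least $\sqrt{2\Delta}/2$ in $T$ steps. By (S1), some $k<T$ satisfies
$$
s_k\varphi(\bar N)\ge\frac{\sqrt{2\Delta}}{4T\sqrt\Gamma}.\tag{8}
$$
In case (i) we may, and do, take $k=0$.

**A sharp coordinate receives that learning rate.** We use a tridiagonal chain, as in the lower bounds of Nesterov (2004) and Carmon et al. (2020). Let $h=H/6$, so that $h\ge\max(8,2ST)$. On coordinates $0,\dots,k$, let $J$ be the adjacency matrix of the path. Let $\Sigma$ be diagonal, with entry $h$ at positions $0$ and $k$ and entry $8$ elsewhere. With $e_0$ the first basis vector, set
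$$
A=\Sigma^{1/2}(I+\tfrac14J)\Sigma^{1/2},\qquad L=\tfrac12\theta^\top A\theta,\qquad \theta_0=\sqrt{h\Delta}\,A^{-1}e_0 .
$$
Since $\frac12\Sigma\preceq A\preceq\frac32\Sigma$, Assumption 4.1 holds with $\Lambda=\frac32\Sigma$ and $\kappa=3$. Also $L(\theta_0)\le\Delta$ and $H_1\le3h+12T\le H$, so the instance belongs to the class. It satisfies
$$
H_{1/3}\le\big(2(H/4)^{1/3}+12^{1/3}T\big)^3\le8H+48T^3 .
$$

The initial gradient is supported on coordinate $0$. By (S2) and tridiagonality, coordinate $j$ receives its first nonzero gradient at time $j$. Let $\gamma_j$ be the magnitude of that gradient and $\mu_j$ the length of the resulting move. Then
$$
\gamma_0=\sqrt{h\Delta}\ge\bar N,\qquad \mu_j\ge s_j\varphi(\gamma_j),\qquad \gamma_{j+1}=A_{j,j+1}\,\mu_j\ge2\mu_j .
$$

We claim that $\varphi(\gamma_k)\ge\varphi(\bar N)/2$. This is immediate if $k=0$ or $\epsilon'=0$. Otherwise we are in case (ii), so $s_j\ge\epsilon'$ and
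$$
\gamma_{j+1}\ge\frac{2\epsilon'\gamma_j}{\gamma_j+\epsilon'}\ge\min(\gamma_j,\epsilon').
$$
Thus $\gamma_k\ge\min(\bar N,\epsilon')$, and the claim follows from $\varphi(\epsilon')=\frac12$.

By (8), $\mu_k\ge\sqrt{2\Delta}/(8T\sqrt\Gamma)$. On the other hand, $L\le S\Delta$ at times $k$ and $k+1$. Coordinate $k$ therefore has magnitude at most $2\sqrt{S\Delta/h}$ at both times, so $\mu_k\le4\sqrt{S\Delta/h}$. Together these bounds give $h\le512\,ST^2\Gamma$, a contradiction. ∎

### A.6 Proof of Theorem 4.7

We hide the optimal value of a flat coordinate inside a small region. A chain of sharp coordinates keeps the iterates out of this region until the learning rate is too small to reach that value. We use $s_t$, $\varphi$, (S1), and (S2) from A.5.

**The instance.** Let $\theta=(x,y)\in\mathbb R^T\times\mathbb R$, with the coordinates of $x$ indexed from $0$. Put
$$
h=\frac H{5T},\qquad A=h(I+\tfrac14J),\qquad \varrho^2=\frac\Delta3,\qquad \omega=\frac1{100},
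$$
where $J$ is the adjacency matrix of the path on $T$ vertices. For small $c_0$ we have $h\ge4T$. Define
$$
\mathcal Q(\theta)=x^\top Ax+y^2,\qquad L(\theta)=\tfrac12\mathcal Q(\theta)-\omega\varrho\,y\,\big(1-\mathcal Q(\theta)/\varrho^2\big)_+^3 .
$$
In the variable $\zeta=(A^{1/2}x,y)/\varrho$, the loss is $\varrho^2(\frac12\|\zeta\|^2-\omega\psi(\zeta))$, where $\psi(\zeta)=\zeta_{\mathrm{last}}(1-\|\zeta\|^2)_+^3$. The function $\psi$ is $C^2$, and direct differentiation gives $\|\nabla^2\psi\|\le12+6+24=42$. Hence
$$
\tfrac12\operatorname{diag}(A,1)\preceq\nabla^2L\preceq\tfrac32\operatorname{diag}(A,1).
$$
Assumption 4.1 holds with $\Lambda=\operatorname{diag}(\frac94h,\dots,\frac94h,\frac32)$ and $\kappa=9$, and $H_1=\frac9{20}H+\frac32\le H$.

Start at $\theta_0=(\varrho\sqrt{2h}\,A^{-1}e_0,\,0)$. Then $\frac43\varrho^2\le\mathcal Q(\theta_0)\le4\varrho^2$. Since $L_*\ge-\omega\varrho^2$, the initial gap is at most $\Delta$.

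**The flat coordinate barely moves.** We show that $|y_t|\le\omega\varrho/4$ for all $t\le T$. Let $t_*\ge1$ be the first time with $\mathcal Q(\theta_t)\le\varrho^2$. Before $t_*$, the gradients are those of $\mathcal Q/2$, so $y_t=0$ for $t\le t_*$. If $t_*$ does not exist or exceeds $T$, the claim is proved.

Otherwise, for $j<t_*$, coordinate $j$ of $x$ first moves at step $j$. Define $\gamma_j$ and $\mu_j$ as in A.5, so that $\gamma_0=\varrho\sqrt{2h}$ and $\gamma_{j+1}=h\mu_j/4$. At any point with $\mathcal Q\le4\varrho^2$, every coordinate of $x$ has magnitude at most $3\varrho/\sqrt h$. Applying this at times $0$ and $t_*$ gives $\mu_{t_*-1}\le6\varrho/\sqrt h$.

Let $k<t_*$ be the first index with $\mu_k\le6\varrho/\sqrt h$. Then $\gamma_k\ge\varrho\sqrt h$, either because $k=0$ or because $\mu_{k-1}>6\varrho/\sqrt h$. By (S2) and monotonicity of the schedule,
$$
s_t\,\varphi(\varrho\sqrt h)\le6\varrho/\sqrt h\qquad\text{for all }t\ge k .
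$$

As long as $|y|\le\varrho$, we have $|\partial_yL|\le\varrho+7\omega\varrho\le2\varrho$. For this coordinate, therefore, $N_t\le2\varrho\sqrt T\le\varrho\sqrt h$. By (S1), each step $t\ge t_*$ moves $y$ by at most $12\varrho\sqrt{\Gamma/h}$. Induction on $t$ gives
$$
|y_t|\le12\varrho\,T\sqrt{\Gamma/h}=12\varrho\sqrt{5T^3\Gamma/H}\le\omega\varrho/4
$$
for all $t\le T$, provided that $c_0$ is small enough.

**The loss stays large.** It follows that $L(\theta_t)\ge-\omega\varrho|y_t|\ge-\omega^2\varrho^2/4$. On the other hand,
$$
L_*\le L(0,\omega\varrho)=\omega^2\varrho^2\big(\tfrac12-(1-\omega^2)^3\big)\le-0.49\,\omega^2\varrho^2 .
$$
Hence $L(\theta_t)-L_*\ge0.08\,\omega^2\Delta\ge c_0\Delta$ for all $t\le T$. ∎
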